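# Synaptic motifs collapse the finite-time participation ratio of perturbations in high-gain random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations of random rate networks with independent couplings, the leading Lyapunov vector has participation ratio close to $N/3$. Yang and Choi found numerically that negative chain and positive reciprocal correlations lower this value. We determine how far it can be lowered for a random perturbation evolved over any fixed time. We treat zero-mean tanh networks with Gaussian initial conditions and the minimal symmetric convergent and divergent correlations, and we let $N\to\infty$ before the gain $g\to\infty$. The fraction $1/3$ is an exact ceiling. For any fixed nonzero strength of either motif, the fraction falls to $\exp(-g^{2/9+o(1)})$. Motifs of strength $g^{-\beta}$ give $\exp(-g^{2/9-4\beta/3+o(1)})$ when $\beta<1/6$, whereas the fraction tends to $1/3$ when $\beta>1/6$. The collapse comes from rare neurons that repeatedly cross threshold slowly and amplify their own perturbation through motif-induced feedback. The infinite-time Lyapunov vector is not covered.

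## I. Introduction

A Lyapunov exponent says how fast a perturbation grows, but not which neurons carry it. The usual measure of this is the participation ratio (PR). For the random network of Sompolinsky, Crisanti and Sommers [1], Engelken, Wolf and Abbott found numerically that the leading Lyapunov vector is delocalized, with a PR consistent with the Gaussian value $N/3$ [2]. Mean-field theories of the full spectrum of exponents have since appeared [3,4].

Localized Lyapunov vectors are known in other models. In globally coupled chaotic units, multiplicative fluctuations give the components power-law tails [5,6]. Localization has also been reported in spiking networks [7]. In a large rate network with independent couplings, however, a neuron receives no net feedback from itself, so this multiplicative mechanism is absent.

Synaptic motifs supply such feedback. Reciprocal correlations add a retarded self-interaction to the dynamic mean-field theory (DMFT) [8,9], and Yang and Choi showed that negative chain correlations enter through the same coefficient [10]. Their simulations show that both motifs reduce the PR [10, Fig. 7(m,n)]. To our knowledge, no theory says how large this reduction can be, or how strong a motif it requires.

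Here we answer both questions at fixed time, with matching upper and lower exponents. At high gain, the fraction of participating neurons becomes stretched-exponentially small. This happens even for motif strengths that tend to zero, and even in networks with no reciprocal correlation. The main text gives the result and its mechanism, and the appendices prove the estimates.

## II. Network model

### A. Dynamics and connectivity

We consider the network and its variational equation,

$$\dot x=-x+J\tanh x,\qquad \dot v=-v+J\operatorname{diag}(\operatorname{sech}^2x)\,v. \tag{1}$$

The couplings follow the Gaussian ensemble of Ref. [10], with mean zero and variance $g^2/N$. The motif correlations do not depend on $N$. As in the chain and reciprocal sweeps of that paper, they satisfy

$$\tau^{\rm con}=\tau^{\rm div}=-\tau^{\rm chn}\ge0 .$$

Let $A=1-\tau^{\rm con}-\tau^{\rm div}>0$ and $B=\tau^{\rm rec}-2\tau^{\rm chn}$, and define

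$$\gamma=g\sqrt A,\qquad \rho=B/A\in[-1,1].$$

The spectral edge is $g_{\rm eff}=(1+\rho)\gamma$. We realize the ensemble, including its diagonal, as

$$J=\gamma(W+S),\qquad W=M\cos\theta+M^{\mathsf T}\sin\theta,\qquad S_{ij}=\frac{\kappa\,(u_i-u_j)}{\sqrt N}.$$

Here $\sin2\theta=\rho$, $\kappa^2=|\tau^{\rm chn}|/A$, $M_{ij}\sim\mathcal N(0,1/N)$ and $u_i\sim\mathcal N(0,1)$. The initial conditions are $x_i(0)\sim\mathcal N(0,\gamma^2)$ and $v_i(0)\sim\mathcal N(0,1)$. All these Gaussian variables are independent.

### B. Participation ratio

Fix an observation time $t_*>0$. At that time, set

$$\mathrm{PR}=\frac{(\sum_i v_i^2)^2}{\sum_i v_i^4},\qquad \mathcal M_{p,N}=\frac{N^{-1}\sum_i|v_i|^p}{c_p\,(N^{-1}\sum_i v_i^2)^{p/2}},$$

where $c_p$ is the $p$th absolute moment of a standard Gaussian. Thus $\mathrm{PR}/N=1/(3\mathcal M_{4,N})$.

**Theorem.** *In the model of Sec. II A, fix $t_*>0$ and an integer $p\ge3$.*

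*(a) For every $\gamma>0$ and $|\rho|\le1$, we have $\mathrm{PR}/N\le 1/3+o(1)$ in probability as $N\to\infty$. If $\rho\ge0$, then $\mathcal M_{p,N}$ converges in probability to a constant $\mathcal M_p$. It equals $1$ for $\rho=0$ and exceeds $1$ for $\rho>0$.*

*(b) Let $\gamma\to\infty$ with $\rho=\gamma^{-\beta+o(1)}\in(0,1]$ and $\beta\ge0$. Put*

$$\alpha_p=\frac{p-2-3p\beta}{3(p-1)}.$$

*If $\alpha_p>0$, then $\mathcal M_p=\exp(\gamma^{\alpha_p+o(1)})$. If $\alpha_p<0$, then $\mathcal M_p\to1$. In particular,*

$$\lim_{N\to\infty}\frac{\mathrm{PR}}N=\begin{cases}\exp\!\big(-\gamma^{\,2/9-4\beta/3+o(1)}\big),&0\le\beta<1/6,\\[2pt] 1/3-o(1),&\beta>1/6.\end{cases}$$

Any fixed $\rho>0$ corresponds to $\beta=0$. For a weaker example, take $\tau^{\rm rec}=0$ and $\tau^{\rm chn}=-g^{-1/12}$. All four motif correlations then vanish at high gain, yet the limiting fraction is $\exp(-g^{1/9+o(1)})$.

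## III. Dynamic mean-field theory

We first remove the leak. Put $y=e^tx/\gamma$, replace $v$ by $e^tv$, and use $e^t-1$ as the new time, again called $t$. The normalized moments are unchanged, and Eq. (1) becomes

$$\dot y=(W+S)f_t(y),\qquad \dot v=(W+S)\operatorname{diag}(f_t'(y))\,v,\qquad f_t(y)=\tanh\frac{\gamma y}{1+t}, \tag{2}$$

on $[0,T]$, where $T=e^{t_*}-1$.

For a single site, write $\varphi_t=f_t(y_t)$ and $d_t=f_t'(y_t)\in(0,\gamma]$. The effective equations are

$$\dot y_t=\eta_t+\rho\int_0^t\chi(t,s)\varphi_s\,ds,\qquad v_t=R(t,0)v_0+\int_0^tR(t,s)\xi_s\,ds, \tag{3}$$

$$R(t,s)=1+\rho\int_s^tK(t,u)\,d_u\,R(u,s)\,du,\qquad K(t,u)=\int_u^t\chi(w,u)\,dw. \tag{4}$$

The variables $y_0,v_0$ are standard Gaussians, and $\eta,\xi$ are continuous centered Gaussian processes. All four are independent. Self-consistency reads

$$\mathbb E\eta_t\eta_s=\mathbb E\varphi_t\varphi_s,\qquad C^\xi(t,s):=\mathbb E\xi_t\xi_s=\mathbb E[d_tv_td_sv_s],\qquad \chi(t,s)=\mathbb E[d_tR(t,s)]. \tag{5}$$

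The random kernel $R(t,s)$ is the response of $y_t$ to $\eta_s$, and $R(t,0)=\partial y_t/\partial y_0$. We set $\chi(t,s)=0$ for $s>t$.

**Proposition 1** (Appendix A). *The ceiling in part (a) holds. For $\rho\ge0$, Eqs. (3)–(5) have a solution with $0\le\chi\le1$ such that $N^{-1}\sum_i|v_i(T)|^p\to\mathbb E|v_T|^p$ in probability for every integer $p\ge2$.*

We use this solution from now on. Since $0\le K(t,u)\le t-u$, iterating Eq. (4) gives a series of nonnegative terms. Hence $R(t,s)$ and $\chi(t,s)$ are nonincreasing in $s$, and

$$1\le R(t,s)\le e^{\sqrt\gamma\,(t-s)}. \tag{6}$$

Given $(y_0,\eta)$, the variable $v_T$ is Gaussian with variance

$$\Sigma=R(T,0)^2+\iint R(T,s)R(T,s')\,C^\xi(s,s')\,ds\,ds' .$$

Equation (5) also gives

$$C^\xi(t,t')=\mathbb E\Big[d_td_{t'}\Big(R(t,0)R(t',0)+\int_0^t\!\!\int_0^{t'}R(t,s)R(t',s')\,C^\xi(s,s')\,ds'\,ds\Big)\Big]. \tag{7}$$

This Volterra equation has a nonnegative source and kernel, so $C^\xi\ge0$ pointwise. With $\Sigma_0=1+\iint C^\xi$, we obtain

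$$\max\{\Sigma_0,R(T,0)^2\}\le\Sigma\le\Sigma_0R(T,0)^2,\qquad \mathcal M_p=\frac{\mathbb E\Sigma^{p/2}}{(\mathbb E\Sigma)^{p/2}}. \tag{8}$$

For $\rho=0$, the variance $\Sigma$ is constant. For $\rho>0$, it exceeds $\Sigma_0$ almost surely but tends to $\Sigma_0$ as $|y_0|\to\infty$, so it is not constant. Jensen's inequality completes part (a).

## IV. Geometry of perturbations at high gain

### A. Slow threshold crossings

The following heuristic explains the exponents. At high gain $\varphi_t$ is nearly a sign function, so $\eta$ is locally Brownian and $y$ locally resembles integrated Brownian motion. A neuron is sensitive only while $|y|\lesssim1/\gamma$. A slow passage through this window lasts $h\approx\gamma^{-2/3}$ and accumulates $\int d_t\,dt\approx\gamma^{1/3}$.

After a further time $\ell$, this passage has multiplied the neuron's own response by about $\rho\ell\gamma^{1/3}$. Another slow passage occurs on that time scale with probability about $h/\ell$. Each repetition therefore contributes

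$$(\rho\ell\gamma^{1/3})^p\,\frac h\ell\approx\rho^p\ell^{p-1}\gamma^{(p-2)/3}$$

to the $p$th moment. This exceeds one down to $\ell\approx\gamma^{-\alpha_p}$, which allows about $\gamma^{\alpha_p}$ repetitions.

### B. Matching moment bounds

For $\lambda\ge1$, define

$$Z_s=\int_s^Te^{-\lambda(t-s)}d_tR(t,s)\,dt .$$

**Proposition 2** (Appendices B–D). *In the limit of part (b), fix an integer $p\ge2$.*

*(i) Suppose that $1\le\lambda\le\sqrt\gamma$ and $\rho^p\gamma^{(p-2)/3}\lambda^{1-p}\le\gamma^{-\varepsilon}$ for a fixed $\varepsilon>0$. Then $\sup_s\mathbb EZ_s^p\le\gamma^{(p-2)/3+o(1)}/\lambda$.*

*(ii) If $0<\alpha<\alpha_p$, then $\ln\mathbb ER(T,0)^p\ge c\gamma^\alpha$ for some $c>0$ and all large $\gamma$.*

*Proof of part (b).* Equation (4) gives

$$R(T,0)\le1+\rho Te^{\lambda T}Z_0. \tag{9}$$

Take $p=2$ and $\lambda=\gamma^\varepsilon$ in (i), so that $\sup_s\mathbb EZ_s^2\le1/2$ for large $\gamma$. Let $q=\iint e^{-\lambda(t+t')}C^\xi(t,t')\,dt\,dt'$. Equation (7) and the Cauchy–Schwarz inequality give $q\le\frac12+\frac q2$. Hence $\Sigma_0\le1+e^{2\lambda T}$. Since $\varepsilon$ is arbitrarily small, Eqs. (8) and (9) yield $\mathbb E\Sigma\le\exp(\gamma^{o(1)})$. Consequently,

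$$e^{-\gamma^{o(1)}}\,\mathbb ER(T,0)^p\le\mathcal M_p\le\mathbb ER(T,0)^p .$$

If $\alpha_p>0$, the lower bound follows from (ii). The upper bound follows from Eq. (9) and (i) with $\lambda=\gamma^{\alpha_p+\varepsilon}$. If $\alpha_p<0$, we take $\lambda=1$ and find

$$\mathbb E(R(T,0)-1)^p\le\rho^p\gamma^{(p-2)/3+o(1)}\to0.$$

Since $\mathcal M_p\ge1$, this gives $\mathcal M_p\to1$. ∎

## V. Discussion

At fixed time, the reduction of the PR reported in Ref. [10] has no positive floor. The limits of weak motifs and high gain do not commute: removing the motifs first gives $1/3$, while raising the gain first gives $0$. The boundary lies at $B/A=g_{\rm eff}^{-1/6}$ on the scale of exponents. The size of the collapse is likewise determined up to the $o(1)$ in its exponent.

The scope of the result is limited in three ways. First, the covariant Lyapunov vector of Refs. [2,10] takes $t_*\to\infty$ at fixed $N$. We do not prove anything about that limit, because our constants depend on $t_*$. Second, the PR is a fourth-moment statistic. Its collapse shows that rare components are very large, but not that they hold most of the squared norm. Since $\mathrm{PR}\ge1$, observing the full collapse also requires $N$ to be at least the reciprocal of the limiting fraction. Third, for $\rho<0$ we prove only the ceiling, since the response series is no longer positive.

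## Appendix A: Derivation of the single-site equations

Constants in this appendix may depend on $\gamma,\kappa,T,p$, but not on $N$. We write $O_P(1)$ for a quantity bounded in probability.

### 1. Removing the rank-two term

Let $\tilde y$ solve Eq. (2), and let $y$ solve it with $S=0$ from the same initial state. Denote the tangent propagators by $\tilde{\mathcal U}$ and $\mathcal U$. We show that, for every $|\rho|\le1$ and uniformly on $[0,T]$,

$$\|\mathcal U\|+\|\tilde{\mathcal U}\|+\|\tilde{\mathcal U}-\mathcal U\|_{\rm HS}=O_P(1). \tag{A1}$$

Write $U=(\mathbf 1,u)/\sqrt N$, so that $S=\kappa\sqrt N\,U\Omega U^{\mathsf T}$ with $\Omega$ a fixed antisymmetric $2\times2$ matrix. Let $\Pi$ project onto the orthogonal complement of the range of $U$.

With probability tending to one, $\|W\|+\|U\|\le C$ and $\sup_t\|y\|\le C\sqrt N$. Also, each of $[\frac12,3]$ and $[-3,-\frac12]$ contains at least $0.3N$ of the $u_i$. Any $y'$ with $\|y'\|\le C\sqrt N$ has at least $3N/4$ coordinates bounded by $2C$. For all such $y'$, it follows that

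$$U^{\mathsf T}\operatorname{diag}(f_t'(y'))\,U\succeq cI. \tag{A2}$$

Put $m=U^{\mathsf T}f_t(y)$ and $k_t^2=N^{-1}\sum_i(1+u_i^2)\dot y_i^2$. The path $y$ is independent of $u$, and its law is invariant under sign changes of individual coordinates. Hence $\mathbb E(|m|^2+|\dot m|^2+k_t^2)\le C$.

*The trajectory.* Let $z=\tilde y-y$, and work up to the first time at which $\|z\|=N^{1/4}$. With $\Phi_t'=f_t$, define

$$\mathcal H=\sum_i\Phi_t(\tilde y_i)-\min_{a\in\mathbb R^2}\sum_i\Phi_t((\tilde y+Ua)_i).$$

By (A2), the minimizer satisfies $|a_*|\le C(|m|+\|z\|)$, and $\mathcal H\asymp|a_*|^2$. Write $z+Ua_*=\Pi z+Ub$. The equation $U^{\mathsf T}f_t(y+\Pi z+Ub)=0$ and (A2) give $|b|\le C(|m|+\|\Pi z\|)$. Therefore

$$\|z\|\le C\big(|m|+\|\Pi z\|+\sqrt{\mathcal H}\big).$$

The matrix $S$ drops out of $\dot{\mathcal H}$, because it is antisymmetric and $U^{\mathsf T}f_t(\tilde y+Ua_*)=0$. With $y^r=\tilde y+rUa_*$, what remains is

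$$\dot{\mathcal H}=-\int_0^1a_*^{\mathsf T}U^{\mathsf T}\big[\partial_tf_t(y^r)+\operatorname{diag}(f_t'(y^r))Wf_t(\tilde y)\big]dr .$$

Replacing $y^r$ and $\tilde y$ by $y$ turns $U^{\mathsf T}[\cdots]$ into $\dot m$. Thus

$$|\dot{\mathcal H}|\le|a_*|\big(|\dot m|+C(1+k_t)(\|z\|+|a_*|)\big),\qquad \|\Pi\dot z\|\le C\|z\|.$$

Initially $\mathcal H\le C|m|^2$. Gronwall's inequality for $\sqrt{1+\mathcal H}+\|\Pi z\|$ gives $\sup_t\|z\|=O_P(1)$. With high probability, the stopping time is therefore not reached.

*The tangent flow.* Let $D=\operatorname{diag}f_t'(\tilde y)$ and $H=U^{\mathsf T}DU$. The preceding bound gives $|\dot z_i|\le O_P(1)(1+|u_i|)$ uniformly in $i$, so $\|U^{\mathsf T}\dot D\|\le Ck_t+O_P(1)$. For any tangent solution $v$, the vector $w=U^{\mathsf T}Dv$ obeys

$$\dot w=U^{\mathsf T}\dot Dv+U^{\mathsf T}DWDv+\kappa\sqrt N\,H\Omega w .$$

By (A2), $E=w^{\mathsf T}H^{-1}w+\|\Pi v\|^2\asymp\|v\|^2$. The term containing $\Omega$ cancels in $\dot E$, leaving $\dot E\le C(1+\|U^{\mathsf T}\dot D\|)E$. This bounds $\|\tilde{\mathcal U}\|$, while $\|\mathcal U\|\le e^{\gamma\|W\|T}$ directly.

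The matrix $(I-\Pi)(\tilde{\mathcal U}-\mathcal U)$ has rank at most two, so its Hilbert–Schmidt norm is $O_P(1)$. Since $\Pi S=0$, the derivative of $\Pi(\tilde{\mathcal U}-\mathcal U)$ has Hilbert–Schmidt norm at most $C\|\tilde{\mathcal U}-\mathcal U\|_{\rm HS}+C\|z\|$. Gronwall's inequality proves (A1).

*The ceiling.* Condition on $\tilde{\mathcal U}$, and let $s_i$ be its row norms. The Gaussian Poincaré inequality gives

$$N^{-1}\sum_i|v_i|^p=c_pN^{-1}\sum_is_i^p+O_P(N^{-1/2}).$$

The bound on $\dot E$ also holds for $-\dot E$, so $\max_i s_i^{-1}=O_P(1)$. Cauchy–Schwarz now gives $\mathrm{PR}/N\le1/3+o(1)$ in probability.

### 2. The large-$N$ limit

Let $\mathcal U,\mathcal U'$ be bounded matrices independent of $v(0)$. By Cauchy–Schwarz, their empirical $p$th moments differ in conditional mean by at most $C\|\mathcal U-\mathcal U'\|_{\rm HS}/\sqrt N$. We may therefore drop $S$. We may also replace Eq. (2) by its Euler scheme with step $\Delta$, whose propagator has Hilbert–Schmidt error at most $C\Delta\sqrt N$.

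We use the following theorem [11, Theorem 2.10]. Suppose finitely many vectors are generated from i.i.d. Gaussian initial data by polynomially bounded coordinatewise maps and by multiplication with $M$ or $M^{\mathsf T}$. Then empirical averages of polynomially bounded functions converge almost surely to expectations of scalar variables $\mathsf Z$. These variables follow the same coordinatewise maps and the rule

$$\mathsf Z^{Mz}=\hat{\mathsf Z}^{Mz}+\sum_{z'}\mathsf Z^{z'}\,\mathbb E\frac{\partial\mathsf Z^z}{\partial\hat{\mathsf Z}^{M^{\mathsf T}z'}},$$

together with its transpose. The families $\hat{\mathsf Z}^{M\cdot}$ and $\hat{\mathsf Z}^{M^{\mathsf T}\cdot}$ are centered Gaussian with covariance $\mathbb E\mathsf Z^z\mathsf Z^{z'}$. They are independent of each other and of the initial data.

For $W$, the two Gaussian terms combine into one with the same covariance, and the correction acquires the factor $\sin2\theta=\rho$. Inductively, $v^k$ is linear in $(v_0,\xi)$, so all mixed covariances and mixed mean responses vanish. We obtain

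$$y^{k+1}=y^k+\Delta\Big(\eta^k+\rho\Delta\sum_{l<k}\chi^{kl}\varphi^l\Big),\qquad v^{k+1}=v^k+\Delta\Big(\xi^k+\rho\Delta\sum_{l<k}\chi^{kl}d^lv^l\Big).$$

The covariances are as in Eq. (5). Here $\chi^{kl}=\mathbb E[d^kR^{k,l+1}]$, where $R^{kl}$ is the response to an increment at step $l$. For $\rho\ge0$, induction gives $1\le R^{kl}\le R^{k0}$. Gaussian integration by parts then gives

$$0\le\chi^{kl}\le\mathbb E[d^kR^{k0}]=\mathbb E[y_0\varphi^k]\le1 .$$

By Gronwall's inequality, $R$ and every moment of $v$ are bounded uniformly in $\Delta$. The processes $y,v$ are uniformly Lipschitz in time in every $L^q$, and $R$ is uniformly Lipschitz in both times. The three kernels in Eq. (5) are therefore equicontinuous, and the interpolated Gaussian processes are tight in $C[0,T]$. A subsequence converges to a solution of Eqs. (3)–(5), with convergence of moments. The Euler error is uniform in $N$, which completes Proposition 1. ∎

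## Appendix B: Local structure of the effective noise

From here on, $\gamma$ is large and $c,C$ depend only on $T$ and $p$. The symbol $\Lambda$ denotes a factor $\exp(C\sqrt{\ln\gamma})=\gamma^{o(1)}$, which may change from line to line.

Set $h=T/\lceil T\gamma^{2/3}\rceil$, and let $I_j=((j-1)h,jh)$ be the cell with midpoint $\mu_j$. The aim is an approximate form of local nondeterminism [12] at scales above $h$.

### 1. A random walk inside the noise

**Lemma 1.** *There is a constant $\sigma\in(0,1]$ for which we may represent*

$$\eta_t=\eta^\circ_t+\sigma\sqrt h\sum_jG_je_j(t).$$

*The $G_j$ are standard Gaussians, $\eta^\circ$ is a centered Gaussian process, and these are independent of each other and of $y_0$. Moreover:*

1. *The $e_j$ are deterministic, $|e_j|\le1$, and $|e_j(t)-\mathbf 1_{t>\mu_j}|\le2e^{-c\gamma|t-\mu_j|}$ for $t\notin I_j$.*
2. *$\mathbb E(\eta^\circ_t)^2\le1$ and $\mathbb E(\eta_t^\circ-\eta_s^\circ)^2\le C|t-s|$. The mean of $\eta^\circ$ over any interval has variance at least $c$.*
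3. *$K(t,s)\ge c(t-s)$ whenever $t-s\ge3h$.*
4. *$\int_0^T|\chi(t',s)-\chi(t,s)|\,ds\le C\sqrt{|t'-t|+h}$.*

*Proof.* The memory term in Eq. (3) is at most $T$ in absolute value. Since $\partial y_t/\partial y_0\ge1$, the density of $y_t$ given $\eta$ is at most $(2\pi)^{-1/2}$. Hence $\mathbb E[d_t\mid\eta]\le1$. As $d_t|y_t|\le1$, we get

$$\mathbb E\big[|\dot\varphi_t|\,\big|\,\eta\big]\le|\eta_t|+T+1. \tag{B1}$$

Thus $\mathbb E(\eta_t-\eta_s)^2\le2\,\mathbb E|\varphi_t-\varphi_s|\le C|t-s|$. Consider any centered Gaussian process with this increment bound. By the Dudley and Borell–TIS inequalities [13], its oscillation on an interval of length $L$ has Gaussian tails on the scale $\sqrt L$.

We use one further fact. If $F_j$ are orthonormal random variables, Bessel's inequality and Eq. (5) show that, in law,

$$\eta=\eta^\circ+\sum_jG_j\,\mathbb E[\varphi F_j]. \tag{B2}$$

The independent Gaussian remainder has the covariance of $\varphi$ with its components along the $F_j$ removed.

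The event $E_0=\{y_t\ge1\text{ for all }t\}$ has probability at least $c$, since it suffices that $y_0\ge1+T^2+\int|\eta|$. Apply (B2) with the single variable $\mathbf 1_{E_0}/\sqrt{\mathbb P(E_0)}$. Its profile $\mathbb E[\varphi_tF]$ lies in $[c,1]$. For a suitable $C$, the event

$$\mathcal Z=\{T+1\le\eta_t\le C\text{ for all }t\}$$

therefore has probability at least $c$.

On $\mathcal Z$ we have $1\le\dot y\le C$. This gives $\int_0^Td_t\,dt\le2(1+T)$, and hence $R(t,0)\le C$ by Eq. (4). Given such an $\eta$, the density of $y_t$ on $[-1,1]$ is at least $c$. The events

$$E_j=\mathcal Z\cap\{|y_{\mu_j}|<h/4\}$$

thus have probability at least $ch$. They are disjoint from each other and from $E_0$. On $E_j$, for $t\notin I_j$, the value $y_t$ has the sign of $t-\mu_j$ and $|y_t|\ge|t-\mu_j|/2$.

Shrink each $E_j$ to probability $\sigma^2h/2$. Choose disjoint events $E_j'\subset E_0$ of the same probability, with $\sigma$ so small that half of $E_0$ is left unused. Apply (B2) to

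$$F_j=\frac{\mathbf 1_{E_j}+\mathbf 1_{E_j'}}{\sigma\sqrt h}.$$

Then $e_j=\frac12(\mathbb E[\varphi\mid E_j]+\mathbb E[\varphi\mid E_j'])$, which satisfies item 1. The upper bounds in item 2 are inherited from $\eta$. The lower bound follows by testing against the indicator of the unused part of $E_0$, which is orthogonal to every $F_j$.

On $E_j$ we have $\int_{I_j}d_t\,dt\ge c$. Since $K(t,s)\ge\mathbb E\int_s^td_w\,dw$, item 3 follows.

For item 4, put $D(s)=\chi(t',s)-\chi(t,s)$, extended by zero beyond $T$. Monotonicity of $\chi$ bounds its total variation by $2$. Gaussian integration by parts gives

$$\sigma\sqrt h\int De_j=\mathbb E[G_j\Psi],\qquad \Psi=\mathbb E[\varphi_{t'}-\varphi_t\mid\eta^\circ,G].$$

By (B1), $\|\Psi\|_2\le C|t'-t|$. For $s\in I_j$, the integral $\int De_j$ is within $Ch$ of $\mathcal D(s)=\int_s^\infty D$. Bessel's inequality thus gives $\|\mathcal D\|_{L^2}\le C(|t'-t|+h)$. Comparing $D$ with its moving average over length $r$ yields

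$$\|D\|_{L^1}\le C\big(r+\|\mathcal D\|_{L^2}/r\big).$$

Choose $r=\sqrt{|t'-t|+h}$. ∎

### 2. A causal approximation

The profile $e_j$ is very small before $I_j$, but need not vanish there. Let $\bar e_j$ equal $e_j$ on $I_j$ and $\mathbf 1_{t>\mu_j}$ elsewhere. For $s\in I_j$, let $\hat\varphi_s$ be the value of $\varphi_s$ computed from Eq. (3) with $G_{j+1},G_{j+2},\dots$ set to zero and $\chi$ unchanged. Define $\hat y^j$ by $\hat y^j_0=y_0$ and

$$\dot{\hat y}{}^j_t=\eta_t^\circ+\sigma\sqrt h\sum_{i\le j}G_i\bar e_i(t)+\rho\int_0^{jh}\chi(t,s)\hat\varphi_s\,ds. \tag{B3}$$

This path is measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by $y_0,\eta^\circ,G_1,\dots,G_j$. The full path $\hat y=\hat y^{T/h}$ agrees with $\hat y^j$ on $[0,jh]$.

For $t\le(j-1)h$, Eq. (6) and Lemma 1 give, for every input,

$$\Big|\frac{\partial y_t}{\partial G_j}\Big|\le2\int_0^te^{\sqrt\gamma(t-s)-c\gamma(\mu_j-s)}ds\le Ce^{-c\gamma^{1/3}}.$$

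Let $\mathcal G=\{\max_j|G_j|\le\gamma\}$. It follows that

$$\sup_t|y_t-\hat y_t|\le\gamma^{-10}\ \text{ on }\mathcal G,\qquad \mathbb P(\mathcal G^c)\le e^{-\gamma^2/3}. \tag{B4}$$

### 3. Comparison with a Gaussian step

Fix $0<t\le t'\le T$ and $j\le j'=\lceil t/h\rceil$. Let $X\in\mathbb R^2$ consist of $\hat y^{j'}_t$ and the mean of $\dot{\hat y}{}^{j'}$ over $[t,t']$. For $t'=t$, use the value at $t$. Let $X_0$ be the same vector computed from $\hat y^j$, and put $m=j'-j$.

**Lemma 2.** *There is a measure $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_j$, under which*

$$X=X_0+\Gamma+(O(h^2),O(h)),$$

*where $\Gamma$ is centered Gaussian and independent of $\mathcal F_j$. If $m$ is at least an absolute constant $m_0$, the covariance of $\Gamma$ is comparable to $\operatorname{diag}((mh)^3,mh)$. For every event $E$ and every $q\ge2$,*

$$\mathbb P(E\mid\mathcal F_j)\le e^{Cq}\,\mathbb Q(E\mid\mathcal F_j)^{1-1/q},$$

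*and the same holds with $\mathbb P$ and $\mathbb Q$ exchanged.*

*Proof.* Renumber the new cells $1,\dots,m$. By (B3),

$$X=X_0+\sum_{i=1}^m\big(\sigma\sqrt h\,G_i\mathbf a_i+\mathbf b_i\big).$$

The vectors $\mathbf a_i=((m-i)h+O(h),1)$ are deterministic, except that the second entry of $\mathbf a_m$ is only known to lie in $[-1,1]$. Each $\mathbf b_i$ is known once $G_i$ has been revealed. Its entries are at most $(m-i+1)h^2$ and $h$ in absolute value.

Suppose that $r=m-i\ge m_0$. After the first coordinates are divided by $rh$, the matrix $r^{-1}\sum_{l>i}\mathbf a_l\mathbf a_l^{\mathsf T}$ is close to the positive definite matrix $\int_0^1(x,1)^{\mathsf T}(x,1)\,dx$. The least-norm solution of

$$\mathbf b_i=\sigma\sqrt h\sum_{l>i}\nu_{li}\mathbf a_l$$

therefore satisfies $|\nu_{li}|\le C\sqrt h/r$.

Put $\nu_l=\sum_i\nu_{li}$, summing over $i<l$ with $m-i\ge m_0$. This variable is known before $G_l$ is revealed, and

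$$\sum_l\nu_l^2\le Ch\sum_{l=1}^m\Big(1+\ln\frac m{m-l+1}\Big)^2\le Cmh\le C.$$

Define $d\mathbb Q/d\mathbb P=\exp(-\sum\nu_lG_l-\frac12\sum\nu_l^2)$. Under $\mathbb Q$, the variables $G_l+\nu_l$ are independent standard Gaussians. Take $\Gamma=\sigma\sqrt h\sum_l(G_l+\nu_l)\mathbf a_l$. The remainder consists of at most the last $m_0$ vectors $\mathbf b_i$.

The covariance claim follows from the same positive definite matrix. The $q$th conditional moments of both likelihood ratios are at most $e^{Cq^2}$, so Hölder's inequality finishes the proof. ∎

We always take $q=\sqrt{\ln\gamma}$. An upper or lower probability bound of size at least $\gamma^{-C}$ then passes from $\mathbb Q$ to $\mathbb P$ at the cost of a factor $\Lambda$.

## Appendix C: Upper bound on the response moments

### 1. Repeated visits to threshold

**Lemma 3.** *For $0<t_1<\dots<t_n\le T$ and $\ell_k=t_k-t_{k-1}$,*

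$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{k=1}^nd_{t_k}\Big]\le\Lambda^n\prod_{k=2}^n\frac1{\ell_k+1/\gamma}\prod_{k=3}^n\frac1{\sqrt{\ell_k+\ell_{k-1}+h}}, \tag{C1}$$

*where $\Lambda$ does not depend on $n$.*

*Proof.* Let $\delta=C\ln\gamma/\gamma$. On $\mathcal G$ we have $d_t\le1+\gamma\mathbf 1\{|\hat y_t|\le\delta\}$. Expand the product over subsets of the times. Deleting times only lengthens the remaining gaps, and each factor in (C1) is at least $c$. It therefore suffices to bound $\gamma^n\,\mathbb P(|\hat y_{t_k}|\le\delta\text{ for all }k)$ by the right side of (C1).

Put $j_k=\lceil t_k/h\rceil$, $L_1=1$, and $L_k=\ell_k+h$ for $k\ge2$. Let $X_k=(\hat y_{t_k},V_k)$ be the vector of Lemma 2 for $[t_k,t_{k+1}]$, with $t_{n+1}=t_n$. For $k\ge2$, define

$$\mathcal B_k=\Big\{\Big|\frac{\hat y_{t_k}-\hat y_{t_{k-1}}}{\ell_k}-V_{k-1}\Big|>\sqrt{L_k}\,\ln\gamma\Big\}\in\mathcal F_{j_k}.$$

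Given $\mathcal F_{j_{k-1}}$, the difference is a centered Gaussian of variance at most $L_k$, plus a term bounded by $L_k$. Thus $\mathcal B_k$ has conditional probability at most $\gamma^{-10}$.

Outside $\mathcal B_k$, visits to $[-\delta,\delta]$ at both $t_{k-1}$ and $t_k$ force

$$|V_{k-1}|\le w_k:=2\delta/\ell_k+\sqrt{L_k}\,\ln\gamma .$$

Set $p_k=\min(1,\delta L_k^{-3/2})$ and $q_k=\min(1,w_kL_{k-1}^{-1/2})$. For $k\ge2$, Lemma 2 gives

$$\mathbb P\big(|\hat y_{t_k}|\le\delta,\ |V_k|\le w_{k+1}\,\big|\,\mathcal F_{j_{k-1}}\big)\le\Lambda p_kq_{k+1}.$$

Without the second constraint, the bound is $\Lambda p_k$. If the step has fewer than $m_0$ cells, these bounds are trivial. For $k=1$ they hold unconditionally. Indeed, by Lemma 1 and the randomness of $y_0$, the vector $X_0$ falls in any box with sides $a,b$ with probability at most $C\min(1,a)\min(1,b)$.

Now split according to which $\mathcal B_k$ occur, and condition successively. Each occurrence forfeits at most the factors $p_k,q_k,q_{k+1}$, each of which is at least $c/\gamma$. It supplies $\gamma^{-10}$ in return. The total probability is therefore at most $\Lambda^np_1\prod_{k\ge2}p_kq_k$.

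We have $\gamma p_1\le\Lambda$. It remains to check that

$$\gamma p_kq_k\le\Lambda\,(\ell_k+1/\gamma)^{-1}(L_k+L_{k-1})^{-1/2}.$$

For $\ell_k\ge h$, use $w_k\le\Lambda\sqrt{L_k}$. For $1/\gamma\le\ell_k<h$, use $p_k\le1$ and $w_k\le\Lambda/(\gamma\ell_k)$. For $\ell_k<1/\gamma$, use $p_kq_k\le1$. ∎

### 2. Summing the response series

Iterating Eq. (4) gives

$$Z_s=\sum_{m\ge1}\rho^{m-1}\int_{s<u_1<\dots<u_m<T}e^{-\lambda(u_m-s)}\prod_{i=2}^mK(u_i,u_{i-1})\prod_{i=1}^md_{u_i}\,du .$$

Thus $Z_s^p$ is a sum over $p$ increasing sequences. Merge their $n\ge p$ times into $t_1<\dots<t_n$. There are at most $p^n$ ways to assign these times to the sequences. Call two consecutive times of the same sequence a *link*. There are $n-p$ links.

Let $r_0=1/\lambda\ge h$ and $[w]=\max(h,\min(w,r_0))$. Suppose a link of length $w$ spans $\nu$ merged gaps, the largest of which is $w^*$. Its kernel is at most

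$$w\le\nu w^*\le\nu\,[w^*]\,e^{\lambda w/2}.$$

The product of all the $\nu$ is at most $2^{pn}$. The exponential weights absorb the factors $e^{\lambda w/2}$ and leave at most $e^{-\lambda(t_1-s)/2}$.

The identity $\ln(r_0/[w])=\int_h^{r_0}\mathbf 1_{w<r}\,dr/r$ gives

$$\prod_{\rm links}[w^*]\prod_{k=3}^n\frac1{\sqrt{\ell_k+\ell_{k-1}+h}}\le r_0^{\,n/2-p+1}\exp\int_h^{r_0}\Big(\tfrac12N_2(r)-N_1(r)\Big)\frac{dr}r .$$

Here $N_1(r)$ counts the links with $w^*<r$, and $N_2(r)$ counts the $k\ge3$ with $\max(\ell_k,\ell_{k-1})<r$.

Cut the merged sequence at every gap of length at least $r$. A resulting cluster of $m$ points contributes $(m-2)_+$ to $N_2$ and at least $(m-p)_+$ to $N_1$. For all $m\ge1$,

$$\tfrac12(m-2)_+-(m-p)_+\le m\,\frac{p-2}{2p}.$$

The exponential is therefore at most $(r_0/h)^{n(p-2)/(2p)}$.

Apply Lemma 3. Integration over $t_1$ gives at most $2r_0$, and integration over each gap gives at most $C\ln\gamma$. Hence

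$$\mathbb E[Z_s^p\mathbf 1_{\mathcal G}]\le\rho^{-p}r_0^{2-p}\sum_{n\ge p}\vartheta^n,\qquad \vartheta^p=\Lambda\,\rho^pr_0^{p-1}\gamma^{(p-2)/3}.$$

By hypothesis $\vartheta\to0$, so the right side is at most $\Lambda r_0\gamma^{(p-2)/3}$. The contribution of $\mathcal G^c$ is negligible by Eqs. (6) and (B4). This proves Proposition 2(i). ∎

## Appendix D: Lower bound on the response moments

We keep only paths that return repeatedly to the amplifying region, as in moment bounds for intermittency [14].

Let $\ell=\gamma^{-\alpha}\gg h$ and $n=\lfloor T/(8\ell)\rfloor$. Fix a grid point $t_0\in[T/4,T/2]$. Consider grid points $t_0<t_1<\dots<t_n\le3T/4$ with all gaps in $[\ell,2\ell]$ and the last gap fixed. There are at least $(c\ell/h)^{n-1}$ such sequences, and they are distinguished by $(t_0,\dots,t_{n-1})$.

### 1. Probability of one sequence

Write $t_k=j_kh$. Let $\omega_k\sqrt\ell$ be the oscillation of $\eta^\circ$ on $[t_{k-1},t_k]$. By the Gaussian tail bound in Appendix B and Markov's inequality, the following $\mathcal F_0$-event has probability at least $1/2$:

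$$|y_0|+\sup_t|\eta_t^\circ|\le C,\qquad \sum_{k=1}^n\omega_k^2\le Cn,\qquad |\eta^\circ_t-\eta^\circ_s|\le C\sqrt{(|t-s|+h)\ln\gamma}\ \text{ for all }s,t.$$

We work on this event. Let $\mathcal A_k\in\mathcal F_{j_k}$ be the event that

$$|\hat y_{t_k}|\le1/\gamma,\qquad |\dot{\hat y}_{t_k}|\le\sqrt h,\qquad |G_i|\le\ln\gamma\ \text{ for }j_{k-1}<i\le j_k,$$

where $j_{-1}=0$. The last condition fails with conditional probability smaller than every power of $1/\gamma$. Lemma 2 gives $\mathbb P(\mathcal A_0\mid\mathcal F_0)\ge\gamma^{-C}$.

On $\mathcal A_{k-1}$, Eq. (B3) and item 4 of Lemma 1 give

$$|\dot{\hat y}{}^{j_{k-1}}_t|\le C(1+\omega_k)\sqrt\ell\qquad\text{for }t\in[t_{k-1},t_k].$$

In Lemma 2 with $t=t'=t_k$, the two entries of $X_0$ are thus at most $C(1+\omega_k)\ell^{3/2}$ and $C(1+\omega_k)\ell^{1/2}$. The target box has area of order $\gamma^{-4/3}$, and its sides greatly exceed the errors $h^2$ and $h$. Since $\omega_k^2\le C\ln\gamma$, the resulting Gaussian lower bound is at least $\gamma^{-C}$ and passes to $\mathbb P$:

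$$\mathbb P(\mathcal A_k\mid\mathcal F_{j_{k-1}})\ge\Lambda^{-1}\gamma^{-4/3}\ell^{-2}e^{-C\omega_k^2}.$$

Multiply these bounds and subtract $\mathbb P(\mathcal G^c)$, which is negligible. The $\mathcal F_0$-event, $\mathcal G$ and all the $\mathcal A_k$ then hold together with probability at least

$$\gamma^{-C}\big(\Lambda^{-1}\gamma^{-4/3}\ell^{-2}\big)^n. \tag{D1}$$

### 2. Amplification

On this event, for $k<n$, item 4 of Lemma 1 gives $|\dot{\hat y}|\le C\sqrt h\ln\gamma$ throughout the cell following $t_k$. Since $h^{3/2}\asymp1/\gamma$, we have $|y_t|\le C/\gamma$ on $[t_k,t_k+h/\ln\gamma]$. Hence $d_t\ge c\gamma$ there.

In the $n$th term of the series for $R(T,0)$, restrict the integration times to these $n$ intervals. By item 3 of Lemma 1, this part of the integral is at least

$$\big(c\rho\ell\gamma^{1/3}/\ln\gamma\big)^n. \tag{D2}$$

Different sequences select disjoint regions of integration, and the integrand is nonnegative. So $R(T,0)^p$ is at least the sum of the $p$th powers of their contributions. Combining the number of sequences with (D1) and (D2) gives

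$$\mathbb ER(T,0)^p\ge\gamma^{-C}\Big(\Lambda^{-1}\rho^p\ell^{p-1}\gamma^{(p-2)/3}\Big)^n .$$

The expression in parentheses equals $\gamma^{(p-1)(\alpha_p-\alpha)+o(1)}$, which tends to infinity. Since $n\asymp\gamma^\alpha$, this proves Proposition 2(ii). ∎
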